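\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[reqno]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\ee{{\mathcal E}}
\def\vv{{\mathcal V}}
\def\hh{{\mathcal H}}
\def\nn{{\mathcal N}}
\def\TT{{\mathcal T}}
\def\zz{{\mathcal Z}}
\def\eps{\varepsilon}
\def\C{{\mathbb{C}}}
\def\R{{\mathbb{R}}}
\def\Q{{\mathbb{Q}}}
\def\T{{\mathbb{T}}}
\def\Z{{\mathbb{Z}}}
\def\PP{{\mathbb{P}}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{question}[lemma]{Question}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}

\title{Phase retrieval for Schr\"odinger equations\\ on graphs: chirality and delocalization}
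\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We answer Jaming's phase retrieval question on graphs for typical initial data.
On every connected graph of bounded degree and for every bounded potential, the
modulus of a typical solution at three generic times determines it up to a
constant phase. The only exception is chiral symmetry, which leaves exactly two
possibilities. We then ask for uniqueness for all data when the potential is
random. It holds on the pure point subspace of every graph, but absolutely
continuous spectrum destroys it on the Bethe lattice. Once a leaf is attached to
that lattice, phase retrieval is equivalent to the absence of absolutely
continuous spectrum.
\end{abstract}

\section{Introduction}

A position measurement gives access to the modulus of a wave function and not to
its phase. Recovering the function from such data is an instance of the phase
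retrieval problem. Pauli asked whether $|f|$ and $|\widehat f|$ are enough. They
are not, and Wright conjectured that one more unitary operator would do. This was
recently proved by Liehr, Omer, Pineau and Taylor \cite{LOPT}, with an operator
built for the purpose.

Jaming \cite{Ja,Ja2} proposed to use the unitary operators that the dynamics
supplies. He asked on which structures, and for which potentials, a solution of
the Schr\"odinger equation is determined by its modulus. He also asked what
happens on spectral subspaces, and whether fewer times suffice. On the line,
Pineau, Ramos and Taylor \cite{PRT} proved uniqueness for potentials in
$L^2+L^\infty$, and they showed that it fails for the free equation in higher
dimensions. For the free equation on the line, finitely many times never suffice
\cite{FH}.

\smallskip

We are concerned with graphs. Throughout, $\Gamma=(\vv,\ee)$ is a connected simple
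graph of bounded degree, finite or infinite, with at least three vertices. The
potential $W:\vv\to\R$ is bounded, and $H=-\Delta+W$ acts on $\ell^2(\vv)$ by
$$
Hf(x)=D(x)f(x)-\sum_{y\sim x}f(y),\qquad D=\deg+W.
$$
The solution of $i\partial_tu=Hu$ with initial datum $f$ is $U_tf=e^{-itH}f$. We
call $g\in\ell^2(\vv)$ a {\em partner} of $f$ on a set of times $\TT$ if
$|U_tg|=|U_tf|$ on $\vv$ for every $t\in\TT$. When $\TT$ is not mentioned it is
$\R$ or, equivalently by analyticity, any nonempty open interval. We write $\T$
for the unit circle.

A spectral criterion for uniqueness on finite graphs was given in \cite{Ja2} and
developed in \cite{JM}, where it leads to the following:

\begin{proposition}[Jaming--Mayeli \cite{JM}]\label{prop:JM}
If $\Gamma$ is finite then, for almost every $W$, the only partners of any $f$ are
the $cf$, $c\in\T$.
\end{proposition}

The criterion requires simple eigenvalues with distinct gaps. This excludes many
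natural examples, such as $W=0$ on a cycle or a complete graph, and a multiple
eigenvalue does produce ambiguous data. The criterion also has no meaning for
continuous spectrum. Two questions thus remain.

\begin{question}\label{Q}
(a) For a given graph and a given potential, are the ambiguous data exceptional?
If so, how many times are needed to recover the others?

(b) Does Proposition \ref{prop:JM} hold on infinite graphs, at least on spectral
subspaces?
\end{question}

Our answers are the following.

-- {\em For every graph and every potential, a typical $f$ is determined up to a
constant phase, unless $\Gamma$ is bipartite and $\deg+W$ is constant.} In that
case there are exactly two possibilities. Three generic times suffice, and on a
finite graph two never give typical uniqueness (Theorem \ref{th:1}). Typical means
outside a proper real algebraic set if $\Gamma$ is finite, and in a dense
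$G_\delta$ if it is infinite. Nothing is assumed about the spectrum.

-- {\em For random potentials, uniqueness for all data depends on the spectral
type.} It holds on the pure point subspace of every graph. On the Bethe lattice it
holds at strong disorder and fails at weak disorder. If a leaf is attached to that
lattice, it holds on a spectral subspace exactly when this subspace carries no
absolutely continuous spectrum (Theorem \ref{th:2}).

Our answer to (b) is not complete for general graphs. In particular we do not
decide what happens on the continuous subspace of the Anderson model on $\Z^d$.

\smallskip

Section \ref{sec:arb} deals with Question \ref{Q}(a) and Section \ref{sec:rand}
with Question \ref{Q}(b). Apart from the expansion \eqref{eq:taylor}, they can be
read independently.

\section{Schr\"odinger equations with an arbitrary potential}
\label{sec:arb}

Let $K_t(x,y)=U_t\delta_y(x)$. This is an entire function of $t$, and
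$\overline{K_t}=K_{-t}$ for real $t$. If $r$ is the distance from $x$ to $y$ and
$\gamma(x,y)\geq1$ is the number of shortest paths between them, the exponential
series gives
\begin{equation}\label{eq:taylor}
K_t(x,y)=\gamma(x,y)\frac{(it)^r}{r!}+O(t^{r+1}).
\end{equation}
In particular the set
$$
S=\{s\in\R:\ K_s(x,y)=0\mbox{ for some }x,y\in\vv\}
$$
is countable.

We first describe the obstruction.

\begin{definition}
The pair $(\Gamma,W)$ is {\em chiral} if $D$ is constant and $\Gamma$ is
bipartite, that is, there is an $\eps:\vv\to\{\pm1\}$ that changes sign along every
edge. The {\em trivial partners} of $f$ are the $cf$, $c\in\T$, together with the
$c\eps\bar f$ in the chiral case. We say that $f$ is {\em determined} on $\TT$ if
all its partners on $\TT$ are trivial.
\end{definition}

In the chiral case $\eps H\eps=2D-H$, so that
$U_t(\eps\bar f)=e^{-2iDt}\eps\overline{U_tf}$ and $\eps\bar f$ is indeed a partner
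of $f$. For $W=0$, the chiral graphs are the regular bipartite ones.

\smallskip

We will work with finitely supported data. Call a finite connected set
$\Lambda\subset\vv$ with $n\geq3$ elements {\em admissible} if $(\Gamma,W)$ is
chiral, or if $\Lambda$ contains an odd cycle, or if $D$ is not constant on
$\Lambda$. Every finite set lies in an admissible one. Fix an admissible $\Lambda$
and let $\C^\Lambda$ be the space of functions supported in it.

If $0\in\TT$, the partners of $f\in\C^\Lambda$ lie in $\C^\Lambda$ and have the
same norm as $f$. Let $M$ be the unit sphere of $\C^\Lambda$ modulo $\T$, a compact
connected real algebraic manifold of dimension $2n-2$. The Hermitian forms
$f\mapsto|U_tf(x)|^2$, $t\in\TT$, $x\in\vv$, span a finite dimensional space. A
basis of it defines an algebraic map
$$
\Phi_\TT:M\to\R^m
$$
whose fibre through $f$ consists of the partners of $f$ on $\TT$.

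Recovery of almost every vector is classical for generic frames \cite{BCE}, but
here the frame is imposed. We will show that the number of points in a typical
fibre cannot jump, and then compute it at one convenient point. The first step is
general. It uses the dimension theory of semi-algebraic sets, {\it see} \cite{BCR}.

\begin{lemma}\label{lem:count}
Let $N\subset M$ be the set where $\Phi=\Phi_\TT$ is not an immersion.
\begin{enumerate}
\item If $N$ has codimension at least $1$, the fibre through almost every point is
finite and avoids $N$.
\item If $N$ has codimension at least $2$, the cardinality of this fibre is almost
everywhere constant.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\widehat N=\Phi^{-1}(\Phi(N))$ is closed and semi-algebraic. Since
$\dim\Phi(N)\leq\dim N$ and the restriction of $\Phi$ to $M\setminus N$ has discrete
fibres, $\dim\widehat N\leq\dim N$. The fibre through a point outside $\widehat N$
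avoids $N$, so it is discrete and compact. This proves (i).

Under the hypothesis of (ii), $M\setminus\widehat N$ is connected. It is thus enough
to argue near a point $f\notin\widehat N$. Let $g_1,\ldots,g_l$ be its fibre. As
$M$ is compact and $\Phi$ is an analytic immersion at each $g_j$, there are
disjoint neighborhoods $O_j$ of the $g_j$ and a ball $B$ centered at $\Phi(f)$ with
the following properties: $\Phi^{-1}(B)\subset\bigcup O_j$, and $\Phi$ maps
$O_j\cap\Phi^{-1}(B)$ bijectively onto the zero set of an analytic map $F_j$ on $B$.

Let $O\subset\Phi^{-1}(B)$ be a connected open neighborhood of $f$. The cardinality
of the fibre through $f'\in O$ is the number of $j$ with $F_j(\Phi(f'))=0$. Each
$F_j\circ\Phi$ vanishes either on all of $O$ or on a null subset of it, so this
number is almost everywhere constant on $O$.
\end{proof}

To verify these hypotheses we treat $f$ and $\bar f$ as independent variables.
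This lets us replace $\bar f$ by a point mass while $f$ stays arbitrary.

\begin{lemma}\label{lem:crit}
The set $N$ has codimension at least $1$ if $\TT=\{0,s\}$ with $s\notin S$, and at
least $2$ if $\TT=\R$.
\end{lemma}

\begin{proof}
A point $f$ lies in $N$ when there is a $w\in\C^\Lambda\setminus i\R f$ with
$\Re(U_tw\,\overline{U_tf})=0$ for all $t\in\TT$. For $f,h\in\C^\Lambda$, consider
the linear system in the unknowns $w,k\in\C^\Lambda$
\begin{equation}\label{eq:lin}
U_tw\cdot U_{-t}h+U_tf\cdot U_{-t}k=0\ \mbox{ on }\vv,\quad t\in\TT.
\end{equation}
It always has the solution $(f,-h)$. Let $\zz\subset\C^{2n}$ be the set of $(f,h)$
for which its solutions form a space of dimension at least $2$. This is the common
zero set of the minors of order $2n-1$, which are bihomogeneous polynomials in
$(f,h)$. It is invariant under $(f,h)\mapsto(\bar h,\bar f)$.

Now $f\in N$ implies $(f,\bar f)\in\zz$, and the pairs $(f,\bar f)$ are a real form
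of $\C^{2n}$. The real codimension of $N$ is therefore at least the complex
codimension of $\zz$.

Choose $o\in\Lambda$ such that every other vertex of $\Lambda$ has a neighbor in
$\Lambda\setminus\{o\}$. If some vertex has a single neighbor in $\Lambda$, it will
do since $n\geq3$; otherwise any vertex will do.

Take $h=\delta_o$ and suppose that $f$ has no zero in $\Lambda\setminus\{o\}$. At
$t=0$, \eqref{eq:lin} shows that $k$ is a multiple of $\delta_o$. After subtracting
a multiple of $(f,-h)$ we have $k=0$. At a time $s\notin S$, \eqref{eq:lin} then
gives $U_sw=0$, so $w=0$. Thus $(f,\delta_o)\notin\zz$, and the first assertion is
proved.

Let now $\TT=\R$ and assume that $\zz$ contains an irreducible hypersurface
$\{P=0\}$. As $P$ divides a nonzero minor, it is bihomogeneous. By the invariance
of $\zz$ we may assume that it has positive degree in $f$. By the previous
paragraph, the zeros of $P(\cdot,\delta_o)$ lie in the union of the hyperplanes
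$\{f(x)=0\}$, $x\in\Lambda\setminus\{o\}$. Hence they contain one of these
hyperplanes, and we fix the corresponding $x$.

Let $f$ vanish at $x$ and nowhere else in $\Lambda$. Then \eqref{eq:lin}, with
$h=\delta_o$, has a nonzero solution with $k(o)=0$. As before, $k$ is supported at
$x$ and is not $0$, so we may take $k=-\delta_x$. We obtain $w\in\C^\Lambda$ such
that
\begin{equation}\label{eq:star}
U_tw(y)\,\overline{K_t(y,o)}=U_tf(y)\,\overline{K_t(y,x)}
\end{equation}
for all $t\in\R$ and $y\in\vv$. By linearity, such a $w$ exists for every
$f\in\C^\Lambda$ with $f(x)=0$.

Let $z\in\Lambda\setminus\{o\}$ be a neighbor of $x$ and take $f=\delta_z$. For
$y=x$ and for $y=z$, the right side of \eqref{eq:star} has a simple zero at $t=0$.
By \eqref{eq:taylor}, both $x$ and $z$ are neighbors of $o$.

Next take $f=\delta_o$. Comparing moduli in \eqref{eq:star} and letting $t\to0$, we
find $w=c\delta_x$, so that
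$$
c\,K_t(y,x)\overline{K_t(y,o)}=K_t(y,o)\overline{K_t(y,x)}.
$$
By \eqref{eq:taylor}, $y=x$ gives $c=-1$ while $y=z$ gives $c=1$. This is a
contradiction.
\end{proof}

It remains to compute one fibre. As in \cite{PRT}, we use the continuity equation,
which on a graph reads
\begin{equation}\label{eq:cont}
\partial_t|U_tg(x)|^2\big|_{t=0}=-2\sum_{y\sim x}\Im\bigl(\overline{g(x)}g(y)\bigr).
\end{equation}
Because of cycles it does not determine the current in general, but it does so for
suitable positive data.

\begin{lemma}\label{lem:point}
There is a nonempty open subset of $M$ all of whose points are determined on $\R$.
\end{lemma}

\begin{proof}
For $f>0$ on $\Lambda$, give each edge $xy$ of $\Lambda$ the weight $f(x)f(y)$.
Consider those $f$ for which the weights of any two edges differ by a factor larger
than $n^3$. They form an open subset of $\R^\Lambda$. It is not empty: number the
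vertices and take $f(x_j)=R^{2^j}$ with $R$ large.

Let $g=e^{i\theta}f$ be a partner of such an $f$. Summing \eqref{eq:cont} over a
set $X\subset\Lambda$ gives
\begin{equation}\label{eq:cut}
\sum_{\substack{x\in X,\ y\in\Lambda\setminus X\\ x\sim y}}
f(x)f(y)\sin\bigl(\theta(y)-\theta(x)\bigr)=0.
\end{equation}
Take a spanning tree of $\Lambda$ of maximal total weight. Let $\eta$ be the largest
value of $|\sin(\theta(y)-\theta(x))|$ on its edges, attained on an edge $e$. Since
$|\sin|$ is subadditive, the same quantity is at most $n\eta$ on every edge of
$\Lambda$.

Let $X$ be one of the two components of the tree with $e$ removed. By maximality,
$e$ is the heaviest edge in \eqref{eq:cut}. There are fewer than $n^2/2$ others, so
$\eta\leq\frac{n^2}{2}\,n^{-3}\,n\eta$ and $\eta=0$. Hence, up to a constant phase,
$g=\sigma f$ with $\sigma:\Lambda\to\{\pm1\}$.

For a given $\sigma$, the real $f$ that have $\sigma f$ as a partner form an
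algebraic set. We choose $f$ outside those of these finitely many sets that are
proper. Then $\sigma f$ can be a partner of $f$ only if the same holds for all real
data in $\C^\Lambda$. This means that, for all $t$ and $x$,
\begin{equation}\label{eq:sign}
\Re\bigl(K_t(x,y)\overline{K_t(x,z)}\bigr)=0\quad\mbox{if }\sigma(y)\neq\sigma(z).
\end{equation}

If $y$ and $z$ are neighbors of $x$, the left side is $t^2+O(t^3)$. So $\sigma$
agrees at any two vertices of $\Lambda$ that have a common neighbor. As $\Lambda$ is
connected, $\sigma$ is either constant or changes sign along every edge of
$\Lambda$. In the second case, adjacent vertices $x,y\in\Lambda$ have no common
neighbor, and
\begin{align*}
K_t(x,x)&=1-itD(x)+O(t^2),\\
K_t(x,y)&=it+\tfrac{t^2}{2}\bigl(D(x)+D(y)\bigr)+O(t^3).
\end{align*}
The coefficient of $t^2$ in $\Re\bigl(K_t(x,x)\overline{K_t(x,y)}\bigr)$ is
$(D(y)-D(x))/2$, so \eqref{eq:sign} forces $D$ to be constant on $\Lambda$. Since
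$\Lambda$ is admissible, $(\Gamma,W)$ is chiral and $\sigma=\pm\eps$. We have shown
that $f$ is determined.

Moreover $\Phi_\R$ is an immersion at $f$. Indeed, let
$\Re(U_tw\,\overline{U_tf})=0$ for all $t$. Then $w=i\alpha f$ with $\alpha$ real,
and the polarized form of \eqref{eq:cont} gives
$$
\sum_{y\in\Lambda,\ y\sim x}f(x)f(y)\bigl(\alpha(y)-\alpha(x)\bigr)=0,\qquad x\in\Lambda.
$$
By the maximum principle $\alpha$ is constant.

Let $O$ be a neighborhood of $f$ on which $\Phi_\R$ is injective. By compactness,
every partner $g$ of a point $f'$ close to $f$ lies in $O$ or, in the chiral case,
satisfies $\eps\bar g\in O$. Thus $g=f'$ or $\eps\bar g=f'$ in $M$.
\end{proof}

These three lemmas lead to our first main result.

\begin{theorem}\label{th:1}
Let $\Gamma$ be a connected graph of bounded degree with at least three vertices,
and let $W$ be any bounded real potential. For every $s\notin S$ and every $t$
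outside a countable set depending on $s$, the following holds.
\begin{enumerate}
\item For each admissible $\Lambda$, in particular for $\Lambda=\vv$ if $\Gamma$ is
finite, every $f\in\C^\Lambda$ outside a proper real algebraic subset is determined
on $\{0,s,t\}$.
\item The data that are determined on $\{0,s,t\}$ form a dense $G_\delta$ subset of
$\ell^2(\vv)$.
\end{enumerate}
On the other hand, if $\Gamma$ is finite and $\TT$ has two elements, almost every
$f$ has a partner on $\TT$ that is not a multiple of $f$.
\end{theorem}

\begin{proof}
Fix $\Lambda$. By Lemmas \ref{lem:count} and \ref{lem:crit}, the cardinality of the
fibres of $\Phi_\R$ is almost everywhere constant. So is the number of trivial
partners in $M$, which is $2$ in the chiral case and $1$ otherwise. By Lemma
\ref{lem:point} the two constants agree. Hence almost every $f\in M$ is determined
on $\R$.

By Lemmas \ref{lem:count} and \ref{lem:crit} again, almost every $f$ has only
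finitely many partners on $\{0,s\}$ in $M$. Choose a countable dense set of $f$
with both properties. If $g$ is a nontrivial partner on $\{0,s\}$ of one of them,
there is a vertex $x$ for which the analytic function $|U_tf(x)|^2-|U_tg(x)|^2$ is
not identically zero. We exclude its zeros, for all these $f$ and $g$ and for all
admissible $\Lambda$. This is a countable set of times.

For any remaining $t$, the data determined on $\{0,s,t\}$ are dense in each
$\C^\Lambda$. The other data in $\C^\Lambda$ form a semi-algebraic set, by the
Tarski--Seidenberg theorem. It has empty interior, so it lies in a proper algebraic
set. This is (i), and it gives the density in (ii).

Let $B_l$ be the set of $f\in\ell^2(\vv)$ that have a partner on $\{0,s,t\}$ at
distance at least $1/l$ from their trivial partners. If $f_j\to f$ and
$|g_j|=|f_j|$, then $(g_j)$ has a convergent subsequence in $\ell^2(\vv)$. Hence
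$B_l$ is closed, and (ii) follows.

For the last assertion we may assume that $\TT=\{0,s\}$, with $s$ arbitrary. Take
$\Lambda=\vv$. The map $f\mapsto(|f|^2,|U_sf|^2)$ sends $M$ into an affine space of
the same dimension $2n-2$. If it is nowhere an immersion, the constant rank theorem
shows that the fibre through almost every point is infinite. Otherwise, by Lemma
\ref{lem:count}(i), almost every point is sent to a regular value. The map is not
onto, so its degree modulo $2$ is zero, and the fibre through such a point has even
cardinality.
\end{proof}

The exceptional set cannot be removed. For $n=3$ or $n\geq5$, no three orthonormal
bases of $\C^n$ determine every vector up to phase \cite{CHST}. With all times
available, a multiple eigenvalue still gives the partners $\phi\pm i\phi'$, where
$\phi,\phi'$ are independent real eigenvectors.

\section{Schr\"odinger equations with a random potential}
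\label{sec:rand}

In this section the $W(x)$ are independent, uniformly bounded random variables with
absolutely continuous laws. Almost surely $(\Gamma,W)$ is not chiral. We write
$\hh_{pp}\subset\hh_s$ for the pure point and singular subspaces of $H$, and $\mu_x$
for the spectral measure of $\delta_x$. We need four known facts.

\smallskip

(A) Almost surely, the $\mu_x$ are mutually equivalent and the singular spectrum is
simple (Jak\v si\'c and Last \cite{JL1,JL2}). Their hypothesis, that the cyclic
subspaces of two vectors $\delta_x,\delta_y$ are never orthogonal, follows from
\eqref{eq:taylor}. Consequently, the cyclic subspace of each $\delta_x$ contains
$\hh_s$. In particular, eigenvalues are simple and eigenfunctions have no zeros.

(B) If all values of $W$ except $W(x)$ are frozen and $\nn\subset\R$ is a Lebesgue
null set, then $\mu_x(\nn)=0$ for almost every $W(x)$ (spectral averaging
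\cite{SW}).

(C) Matrix elements of resolvents, and all holomorphic functions with positive
imaginary part, are of bounded type in the upper half-plane. Such functions form a
field, and its nonzero elements have finite nonzero boundary values almost
everywhere. The singular part of $\mu_x$ is carried by the $E$ for which
$|\scal{(H-E-i\eta)^{-1}\delta_x,\delta_x}|\to\infty$ as $\eta\downarrow0$.

(D) If the $W(x)$ are uniform on $[0,\lambda]$ and $\lambda$ is large in terms of
the maximal degree, the spectrum is almost surely pure point \cite{AM,AW}.

\smallskip

We first show that the dissociation hypothesis of \cite{Ja2} holds almost surely.
Eigenvalues may now be dense or embedded in continuous spectrum, so they need not
depend analytically on $W$. Instead we keep them fixed and move the potential along
an algebraic variety. Step 5 below is akin to Friedland's treatment of the inverse
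eigenvalue problem for matrices \cite{Fr}.

\begin{lemma}\label{lem:indep}
Almost surely, the squares of finitely many eigenfunctions with distinct
eigenvalues are linearly independent, and the eigenvalues of $H$ are algebraically
independent over $\Q$.
\end{lemma}

\begin{proof}
We work on the event described in (A).

{\em Step 1: labels.} Given a real unit vector $\chi$, at most one real unit
eigenfunction $\psi$ satisfies $\|\psi-\chi\|\leq1/4$. Where it exists, $\psi$ and
its eigenvalue $E$ are measurable functions of $W$. Countably many labels $\chi$
account for all eigenfunctions. For two potentials $W,W'$ and the same label,
$$
(E'-E)\scal{\psi,\psi'}=\sum_x\bigl(W'(x)-W(x)\bigr)\psi(x)\psi'(x).
$$
Freeze $W$ outside a finite set $\Lambda$. By Lusin's theorem, a set of positive
measure in $\R^\Lambda$ on which finitely many labelled eigenfunctions exist
contains a compact set of positive measure on which they are continuous. By the
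above identity and Whitney's extension theorem, each eigenvalue agrees on this
compact set with a $C^1$ function on $\R^\Lambda$, whose gradient there is
$(\psi(x)^2)_{x\in\Lambda}$.

{\em Step 2: reduction to a matrix.} Let $H_0$ be the operator obtained by setting
$W=0$ on $\Lambda$, and let $G_E(x,y)$ be the boundary value at $E+i0$ of the kernel
of its resolvent. Call $E$ {\em regular} if it is not an eigenvalue of $H_0$, all
the $G_E(x,y)$ exist, and the symmetric matrix $(G_E(x,y))_{x,y\in\Lambda}$ has an
inverse $R_E$. By (C), almost every $E$ is regular.

Suppose that $E$ is regular and $H\psi=E\psi$. As $\eta\downarrow0$,
$(H_0-E-i\eta)^{-1}(H_0-E)\psi$ tends to $\psi$. Thus
\begin{equation}\label{eq:green}
\psi(x)=-\sum_{y\in\Lambda}G_E(x,y)W(y)\psi(y),\qquad x\in\vv.
\end{equation}
Writing $W_\Lambda$ for the diagonal matrix, we get $(R_E+W_\Lambda)\psi|_\Lambda=0$.
So the polynomial
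$$
p_E(W_\Lambda)=\det(R_E+W_\Lambda)
$$
vanishes at our potential.

Fix $o\in\Lambda$. The principal minor of $R_E+W_\Lambda$ on $\Lambda\setminus\{o\}$
does not involve $W(o)$. It is the boundary value of a function of bounded type
that behaves like $(-z)^{|\Lambda|-1}$ at $i\infty$, so it is nonzero for almost
every $E$. By (A) and (B) we may therefore assume, after discarding a null set of
potentials, that every eigenvalue $E$ is regular and that the kernel of
$R_E+W_\Lambda$ has dimension one. The adjugate matrix is then a nonzero multiple of
$(\psi(x)\psi(y))$. Hence $\nabla p_E$ is a nonzero multiple of
$(\psi(x)^2)_{x\in\Lambda}$.

{\em Step 3: a level set.} Suppose that the first assertion is false, and consider
a minimal linear relation. There are then labels and a set $Z$ of $k\geq1$ vertices
such that, with positive probability, the corresponding eigenvalues
$E_0,\ldots,E_k$ are distinct and
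\begin{equation}\label{eq:rel}
\begin{gathered}
\psi_0^2\in\mathrm{span}(\psi_1^2,\ldots,\psi_k^2),\\
\det\bigl(\psi_j(z)^2\bigr)_{1\leq j\leq k,\,z\in Z}\neq0.
\end{gathered}
\end{equation}
Let $Y$ be the set of vertices outside $Z$ that have a neighbor in $Z$. It is not
empty since $|\vv|>k$. Put $\Lambda=Z\cup Y$. For suitable frozen values outside
$\Lambda$, \eqref{eq:rel} and the conclusions of Steps 1 and 2 hold on a compact set
$\mathcal A\subset\R^\Lambda$ of positive measure.

Near a density point of $\mathcal A$, the functions $E_1,\ldots,E_k$ and $\xi=W|_Y$
form a $C^1$ system of coordinates. By Fubini's theorem there is an
$e=(e_1,\ldots,e_k)$ such that the set $\mathcal B$ of $\xi$ with
$(e,\xi)\in\mathcal A$ has positive measure in $\R^Y$. Let $F(\xi)$ be the value of
$E_0$ at $(e,\xi)$. This is a $C^1$ function, and $\nabla F=0$ on $\mathcal B$ by
\eqref{eq:rel}.

{\em Step 4: $F$ is constant on a set of positive measure.} Let $\mathbb K$ be the
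countable field generated by the frozen values of $W$, the $e_j$ and the
$G_{e_j}(x,y)$. Fix $\xi\in\mathcal B$ and let $\mathbb L$ be the algebraic closure
of $\mathbb K(\xi)$ in $\C$. By Step 2 and \eqref{eq:rel}, $W|_Z$ is a solution of
$p_{e_1}=\cdots=p_{e_k}=0$ with nonzero Jacobian, so its entries lie in
$\mathbb L$. The kernels in Step 2 have dimension one, so \eqref{eq:green} shows
that $\psi_j/\psi_j(o)$ takes its values in $\mathbb L$ for $1\leq j\leq k$.

Let $\tau$ be a field automorphism of $\C$ that fixes $\mathbb L$. Then
$\varphi=\tau\circ\psi_0$ satisfies $H\varphi=\tau(E_0)\varphi$ pointwise. By
\eqref{eq:rel}, $\varphi^2$ is still a linear combination of
$\psi_1^2,\ldots,\psi_k^2$, so $\varphi\in\ell^2(\vv)$. Thus $\tau(E_0)$ is one of
the countably many eigenvalues of $H$. But these automorphisms act transitively on
the uncountable set $\C\setminus\mathbb L$. Hence $F(\xi)=E_0\in\mathbb L$.

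Since $\mathbb K$ is countable, there is a nonzero polynomial $Q$ with
$Q(\xi,F(\xi))=0$ on a subset of $\mathcal B$ of positive measure. Among all
polynomials with this property, take one of least degree. Differentiating at
density points and using $\nabla F=0$, we see that the partial derivatives of $Q$ in
$\xi$ also vanish at $(\xi,F(\xi))$ on a set of positive measure. They are therefore
zero, and $Q$ depends only on its last variable. So $F$ equals a constant $e_0$ on a
set $\mathcal B'\subset\mathcal B$ of positive measure.

{\em Step 5: sending $W|_Y$ to infinity.} Let $\PP^1$ be the complex projective
line, and write $W(x)=a_x/b_x$ with $[a_x:b_x]\in\PP^1$. With $a,b$ the
corresponding diagonal matrices, the equations
$$
\det(bR_{e_j}+a)=0,\qquad j=0,\ldots,k,
$$
define an algebraic subset of $(\PP^1)^\Lambda$. Its projection to $(\PP^1)^Y$ is
algebraic and contains $\mathcal B'$, so it is the whole space. There is thus a
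solution with $b=0$ on $Y$. Let $Z'\subset Z$ be the set where $b\neq0$. The
principal minor of $R_{e_j}+a/b$ on $Z'$ then vanishes for $j=0,\ldots,k$.

All neighbors of $Z$ lie in $\Lambda$, so the identity $(H_0-E)G_E=I$ shows that the
rows of $R_E$ indexed by $Z$ are those of $H_0-E$. Hence a matrix of size
$|Z'|\leq k$ has the $k+1$ distinct eigenvalues $e_0,\ldots,e_k$. This contradiction
proves the first assertion.

{\em Step 6.} Suppose that, with positive probability, $k$ distinct labelled
eigenvalues are a zero of a given nonzero polynomial. By the first assertion we may
assume that the determinant in \eqref{eq:rel} is nonzero for a fixed $Z$. By Step 1
with $\Lambda=Z$, a local $C^1$ diffeomorphism would then send a set of positive
measure into a null set, which is impossible. There are only countably many labels
and rational polynomials, so the lemma is proved.
\end{proof}

This says nothing about singular continuous spectrum. We can handle it when $\Gamma$
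has a {\em leaf}, that is, a vertex with a single neighbor. Two vertices then carry
all the information.

\begin{lemma}\label{lem:leaf}
Let $x$ be a leaf and $y$ its neighbor. Almost surely the following holds. If
$f\in\hh_s$, $g\in\ell^2(\vv)$ and $|U_tf|=|U_tg|$ at $x$ and $y$ for all $t$, then
the projection of $g$ on $\hh_s$ is $cf$ for some $c\in\T$.
\end{lemma}

\begin{proof}
Put $a=D(x)$. We first show that the singular spectrum is not symmetric about $a$.
The rank one perturbation formula gives
$$
\scal{(H-z)^{-1}\delta_y,\delta_y}=\bigl(W(y)-F(z)\bigr)^{-1},
$$
where $F$ does not depend on $W(y)$, $F(\bar z)=\overline{F(z)}$, and $\Im F>0$ in
the upper half-plane. The function $F(z)-F(2a-z)$ also has positive imaginary part
there. By (C), the set $\nn$ where its boundary value is $0$ is null. It does not
depend on $W(y)$, so $\mu_y(\nn)=0$ almost surely by (B).

By (C), the singular part of $\mu_y$ is then carried by
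$$
\Sigma=\{E\notin\nn:\ F(E+i0)=W(y)\}.
$$
By (A), so is the singular part of every spectral measure of $H$. The definition of
$\nn$ shows that $\Sigma\cap(2a-\Sigma)=\emptyset$.

Now let $p(t)=e^{iat}U_tf(x)$ and $q(t)=e^{iat}U_tg(x)$. The equation at the leaf
reads $p'(t)=ie^{iat}U_tf(y)$, and likewise for $q$. Hence $|p|=|q|$ and
$|p'|=|q'|$. As in McDonald's work \cite{McD}, this implies that $q=cp$ or
$q=c\bar p$ with $c\in\T$. Indeed, on an interval where $p\neq0$, the arguments of
$p$ and $q$ are analytic and their derivatives have the same square.

The functions $U_tf(x)$ and $U_tg(x)$ are the Fourier transforms of complex spectral
measures $\alpha$ and $\beta$, and $\alpha$ is singular. If $q=c\bar p$, then $\beta$
is the reflection of $c\bar\alpha$ about $a$. It is thus singular and carried by both
$\Sigma$ and $2a-\Sigma$, so $p=q=0$. In all cases $q=cp$. This means that $g-cf$ is
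orthogonal to the cyclic subspace of $\delta_x$, which contains $\hh_s$.
\end{proof}

In the opposite direction, absolutely continuous spectrum allows two branches of a
tree to cancel each other at their junction for all times.

\begin{lemma}\label{lem:tree}
Let $\Gamma$ be an infinite tree in which all but finitely many vertices have the
same degree, at least $3$, and let the $W(x)$ be identically distributed. Let
$I\subset\R$ be a Borel set in which $H$ has absolutely continuous spectrum with
positive probability. Then, almost surely, the range of $\mathbf 1_I(H)$ contains
absolutely continuous unit vectors $f_1,f_2,\ldots$ whose evolutions stay in pairwise
disjoint subsets of $\vv$.
\end{lemma}

\begin{proof}
Fix a root. For $y$ far from it, let $H_y$ be the compression of $H$ to the branch
formed by $y$ and its descendants. Let $\nu_y$ be the spectral measure of $\delta_y$
for $H_y$, let $m_y(z)=\int(E-z)^{-1}\,\mathrm d\nu_y(E)$, and let
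$\nu_y'(E)=\pi^{-1}\Im m_y(E+i0)$ be the density of its absolutely continuous part.
The $\nu_y$ have the same law, and they are independent for disjoint branches.

The compression of $(H-z)^{-1}$ to a large ball $B$ about the root is the inverse of
$$
H|_B-z-\sum_ym_y(z)\,\delta_{y^-}\otimes\delta_{y^-},
$$
where $y$ runs over the vertices just outside $B$ and $y^-$ is the parent of $y$. If
almost surely $\nu_y'=0$ almost everywhere on $I$, the resolvent would have real
boundary values almost everywhere on $I$, contrary to the hypothesis. So the
probability that $\nu_y'(E)>0$ is positive for a set of $E\in I$ of positive measure.

Let $y_1,y_2$ be two children of a far vertex $x$. By independence and Fubini's
theorem, the measure $\rho=\mathbf 1_I\min(\nu_{y_1}',\nu_{y_2}')\,\mathrm dE$ is
nonzero with positive probability. Let $\varphi_j=\mathrm d\rho/\mathrm d\nu_{y_j}$,
so that $0\leq\varphi_j\leq1$, and set
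$$
u(t)=\sum_{j=1}^2(-1)^je^{-itH_{y_j}}\varphi_j(H_{y_j})\delta_{y_j}.
$$
This function is supported in the two branches and solves $i\partial_tu=Hu$ away
from $x$. It does so at $x$ as well, because
$u(t,y_j)=(-1)^j\int e^{-itE}\,\mathrm d\rho(E)$. The spectral measure of $u(0)$ is
$(\varphi_1+\varphi_2)\rho$, which is nonzero, absolutely continuous and carried by
$I$.

There are infinitely many far vertices $x$ with pairwise disjoint branches. By
independence, the construction almost surely succeeds for infinitely many of them.
\end{proof}

We can now answer Question \ref{Q}(b).

\begin{theorem}\label{th:2}
Let $\Gamma$ be a connected graph of bounded degree with at least three vertices.
Let the $W(x)$ be independent and uniformly bounded, with absolutely continuous
laws.
\begin{enumerate}
\item Almost surely, every $f\in\hh_{pp}$ and every finitely supported $f$ has no
partners other than the $cf$, $c\in\T$.
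\item If $\Gamma$ has a leaf, the same is true for every $f\in\hh_s$.
\item In the situation of Lemma \ref{lem:tree}, almost surely the range of
$\mathbf 1_I(H)$ contains an infinite dimensional torus of data that are all
partners of each other.
\end{enumerate}
In particular, take a tree and a potential as in Lemma \ref{lem:tree}, assume that
the tree has a leaf, and let $I$ be any Borel set. Almost surely, phase retrieval
holds on the range of $\mathbf 1_I(H)$ if and only if $H$ has no absolutely
continuous spectrum in $I$.
\end{theorem}

\begin{proof}
Assume that the conclusions of (A) and Lemma \ref{lem:indep} hold, and let
$(E_j,\psi_j)$ be the eigenvalues and real unit eigenfunctions. We first argue as in
\cite{Ja2,JM}. Let $T$ be a self-adjoint operator of finite rank such that
$U_tTU_{-t}$ has zero diagonal for all $t$. We claim that the numbers
$T_{jk}=\scal{T\psi_k,\psi_j}$ all vanish.

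The function $(U_tTU_{-t})(x,x)$ is a finite linear combination of functions
$|U_th(x)|^2$, so it is the Fourier transform of a finite measure. A convolution
with a continuous measure has no atoms, and the differences $E_j-E_k$, $j\neq k$,
are distinct and nonzero. The mass of this measure at $E_j-E_k$ is therefore
$T_{jk}\psi_j(x)\psi_k(x)$, and its mass at $0$ is $\sum_jT_{jj}\psi_j(x)^2$. All
these masses vanish. As eigenfunctions have no zeros, $(T_{jk})$ is diagonal. It has
finite rank, so only finitely many $T_{jj}$ are nonzero, and the independence of the
$\psi_j^2$ proves the claim.

If $g$ is a partner of $f\in\hh_{pp}$, apply the claim to
$T=f\otimes\bar f-g\otimes\bar g$. The projection of $g$ on $\hh_{pp}$ is then $cf$
with $c\in\T$. Since $\|g\|=\|f\|$, we get $g=cf$.

Next fix a finite set $\Lambda$. Consider the linear map that sends a Hermitian
matrix $T$ on $\Lambda$ to the Taylor coefficients at $t=0$ of the diagonal of
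$U_tTU_{-t}$. Each entry of this map is a polynomial in finitely many $W(x)$. By (D)
and the claim, the map is injective for at least one bounded potential. One of its
maximal minors is thus a nonzero polynomial, and the map is injective almost surely
for our laws too. Partners of $f\in\C^\Lambda$ lie in $\C^\Lambda$, so this completes
(i).

Assertion (ii) follows from Lemma \ref{lem:leaf} and $\|g\|=\|f\|$. For (iii), take
the data $\sum_jc_j2^{-j}f_j$, $c_j\in\T$, with the $f_j$ of Lemma \ref{lem:tree}.

Finally, suppose that the tree has a leaf. If there is almost surely no absolutely
continuous spectrum in $I$, then (ii) applies to the range of $\mathbf 1_I(H)$.
Otherwise Lemma \ref{lem:tree} shows that there is almost surely such spectrum, and
(iii) applies.
\end{proof}

For instance, let the $W(x)$ be uniform on $[0,\lambda]$. By (D), when $\lambda$ is
large every datum in $\ell^2(\vv)$ is determined, on $\Z^d$ as well as on the Bethe
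lattice. When $\lambda$ is small the Bethe lattice has absolutely continuous
spectrum, by Klein's theorem \cite{Kl}, and phase retrieval fails almost surely. So
Proposition \ref{prop:JM} does not extend to infinite graphs, although Theorem
\ref{th:1} shows that the ambiguous data remain exceptional.

We do not know whether the leaf is needed in (ii). Nor do we know whether absolutely
continuous spectrum can destroy uniqueness on $\Z^d$, where no vertex separates the
graph and the construction of Lemma \ref{lem:tree} is not available.

\end{document}
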